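# A Short Convergence Proof for Online Value Iteration in Delay-Optimal OFDMA Systems via a Product-Form Seminorm

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lau and Cui proposed an online value iteration for delay-optimal power and subcarrier allocation. Their main theorem asserts almost sure convergence to a solution of the average cost Bellman equation when a reference state is accessible under all policies. We give a short proof. One application of Banach's fixed point theorem yields a positive vector $a$, and a direct calculation shows that every noiseless update with stepsize at most $1/2$ contracts the seminorm $\max_{i,j}(x_i-x_j)/(2-a_ia_j)$. Solvability of the Bellman equation and convergence of the noisy iterates both follow. The action sets may be infinite, and no stepsize condition is added. Like the original proof, ours starts from conditionally unbiased observations. We show that first-visit sampling has this property, whereas averaging over all visits, as the original algorithm does, can lead to a wrong limit.

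## I. INTRODUCTION

Lau and Cui [1] reduce delay-optimal scheduling in an OFDMA downlink to an average cost Markov Decision Problem (MDP) on the queue states. They solve it by a stochastic form of relative value iteration, whose convergence is their Theorem 1.

There are several approaches to results of this kind. The first [2] compares the iterates with a differential equation, using the stability theorem of [3] and a convergence theorem for nonexpansive flows. The second [4] uses residual bounds for inexact Krasnoselskii–Mann iterations; for stepsizes $k^{-\alpha}$ it requires $\alpha>2/3$. The third bounds the distance to the solution set by the Bellman residual and obtains contraction over blocks of iterations [5], [6].

The closest work is that of Chen, Chen, Si and Wang [7]. For finite MDPs with an accessible state, they prove that the lazy Bellman operator contracts a suitable seminorm in one step. Their seminorm is a supremum over horizons and nonstationary policies. Their proof passes from hitting times to a multistep minorization, and from there to an extremal norm. The papers [4]–[7] also give convergence rates, which we do not pursue.

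Three difficulties account for the length of these arguments.

- **No Contraction in the Span.** Accessibility is a multistep property, so it gives span contraction only over several steps [8]. This combines badly with vanishing stepsizes. The proof in [1] needs $\prod_l(1-\delta_l)=0$, where $\delta_l$ is the contraction gained in the $l$-th window of a fixed length. If some state is two transitions away from the reference state, square summability of the stepsizes makes $\sum_l\delta_l$ finite, and this step fails.
- **Stability of the Iterates.** Arguments by differential equations need a separate proof that the iterates are bounded.
- **Infinite Action Sets.** Transmit powers are continuous, so constants cannot be obtained by maximizing over finitely many policies.

We shall remove all three with a seminorm built from a single vector. Its contraction is checked on one step of the iteration, so neither a multistep contraction estimate nor an extremal norm is needed. The only results quoted are Banach's fixed point theorem and the almost sure convergence of $L^2$-bounded martingales. Appendices A–C contain the whole proof.

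The plan of seeking a one-step seminorm contraction is that of [7]. Weights built from hitting times are known to make a modified Bellman operator contractive; see [9]. Comparing two independent chains goes back to Doeblin, and metrics that turn multistep couplings into one-step contractions appear in [10]. Subtracting the tail of the noise series is a standard device, used for example in [4]. Our contribution is the product form $2-a_ia_j$ and the calculation it permits.

## II. SYSTEM MODELS

### A. Reduced State MDP

Number the joint queue states $1,\dots,I$, with $I$ as the reference state. In state $i$ the scheduler selects a *conditional action*, which assigns powers and subcarriers to every channel realization. This action determines a finite mean cost and the law of the next queue state.

A stationary policy $\Omega$ selects one action for each state, and the selections at different states are unconstrained by one another. Write $g_\Omega\in\mathbb R^I$ for its cost vector and $P_\Omega$ for its transition matrix. The main proof uses nothing else about the physical system.

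Let $e$ be the all-ones vector, $e_I$ the $I$-th unit vector and $\mathrm{Id}$ the identity matrix. Inequalities, minima and infima of vectors are taken entry by entry. Define

$$T(V)=\min_\Omega\,(g_\Omega+P_\Omega V),\qquad q(V)=T(V)-V-\big(T_I(V)-V_I\big)e. \tag{1}$$

As in [1], the minimum is attained, and a minimizer is called *greedy* for $V$. The Bellman equation [1, eq. (18)] reads $q(V)=0$. Note that $q_I\equiv0$ and $q(V+se)=q(V)$ for real $s$.

If $P$ and $P'$ are the matrices of policies greedy for $W$ and $V$ respectively, then (1) gives

$$P'(V-W)\le T(V)-T(W)\le P(V-W). \tag{2}$$

### B. Online Value Iteration

Time is divided into periods, each of which ends once every state has been visited. As in [1], all periods are taken to be finite. During period $k$ the scheduler uses a policy greedy for its current estimate $\widehat V_k$.

Each slot spent in state $i$ gives a sample of $T_i(\widehat V_k)$, namely the cost incurred plus the value of $\widehat V_k$ at the next state. Let $Z_k(i)$ be the estimate formed from these samples. The update [1, eq. (14)] is

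$$\widehat V_{k+1}=\widehat V_k+\epsilon_kY_k,\qquad Y_k=Z_k-\widehat V_k-\big(Z_k(I)-\widehat V_k(I)\big)e. \tag{3}$$

Let $\mathbb E_k$ denote expectation given $\widehat V_0,Y_0,\dots,Y_{k-1}$, and put $\delta M_k=Y_k-\mathbb E_k[Y_k]$.

*Assumption 1 (Stepsizes):* $\epsilon_k\ge0$, $\sum_k\epsilon_k=\infty$ and $\sum_k\epsilon_k^2<\infty$.

*Assumption 2 (Observations):* The noise $\delta M_k$ is uniformly bounded, and $\mathbb E_k[Y_k]=q(\widehat V_k)$.

Boundedness is a hypothesis of [1, Theorem 1]. The identity is [1, eq. (27)], which opens the proof there and is asserted without argument. Section V-A shows how to guarantee it and why it cannot be omitted.

*Assumption 3 (Accessibility):* There are $m\ge1$ and $\delta>0$ such that $[(\mathrm{Id}+P_\Omega)^m]_{iI}\ge\delta$ for all $\Omega$ and $i$.

This follows from condition (17) of [1], which bounds the $I$-th column of a product of $m$ matrices $(1-\epsilon_l)\mathrm{Id}+\epsilon_lP_{\Omega_l}$ below by $\delta_m>0$. Indeed, take all the policies equal to $\Omega$. Each factor is then at most $(1+\epsilon_l)(\mathrm{Id}+P_\Omega)$ in entrywise absolute value, so $\delta=\delta_m/\prod_l(1+\epsilon_l)$ works.

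Here $m$ and $\delta_m$ do not depend on the policies, which is how the proof in [1] uses them. Section V-B treats the reading in which they may.

## III. CONVERGENCE ANALYSIS

In this section we shall state two lemmas and then the main theorem.

*Lemma 1 (Weight Vector):* Under Assumption 3, there is $a\in(0,1]^I$ such that

$$(P_\Omega a)_i\ge5a_i\qquad\text{for all }\Omega\text{ and all }i\ne I. \tag{4}$$

*Proof:* See Appendix A. ∎

Given this vector, define

$$\|x\|=\max_{i,j}\frac{x_i-x_j}{2-a_ia_j},\qquad c=\tfrac12\min_ia_i^2,\qquad S_\epsilon(V)=V+\epsilon q(V). \tag{5}$$

The denominators are symmetric and lie in $[1,2]$. Hence $\|\cdot\|$ is a seminorm that vanishes exactly on multiples of $e$, and it is a norm on $\{x:x_I=0\}$.

*Lemma 2 (One-Step Contraction):* For $0\le\epsilon\le\frac12$ and all $V,W\in\mathbb R^I$,

$$\|S_\epsilon(V)-S_\epsilon(W)\|\le(1-c\epsilon)\|V-W\|.$$

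*Proof:* See Appendix B. ∎

*Theorem 1 (Almost Sure Convergence, after [1]):* Under Assumptions 1–3, for every initial vector $\widehat V_0$, the iterates (3) converge almost surely to the unique vector $V^*$ with $V^*_I=\widehat V_0(I)$ and

$$\big(T_I(V^*)-V^*_I\big)e+V^*=T(V^*). \tag{6}$$

The optimal average cost is $\theta=T_I(V^*)-V^*_I$, and every policy greedy for $V^*$ attains it.

*Proof:* See Appendix C. ∎

*Remark 1 (Why a Product Works):* Run two independent chains from distinct states, each making a transition with probability $\epsilon$. At least one starts away from $I$, so its mean weight grows by a factor of at least $1+4\epsilon$. The other retains at least a fraction $1-\epsilon$ of its weight, simply by not moving. The product therefore grows at first order in $\epsilon$, however far the chains are from $I$.

## IV. APPLICATION TO POISSON ARRIVALS

Consider the birth-death kernel [1, eq. (19)], taken as exact, with $K$ queues of capacity $N_Q$ and slot length $\tau$. Under every action, a queue $n$ that is not full gains one packet with probability $\lambda_n\tau>0$, the other queues staying unchanged.

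The reference state in [1] is the empty state. It is not accessible under the zero-power policy, so Assumption 3 fails if that policy is admissible. Our proof applies nonetheless.

*Corollary 1 (Explicit Weights):* For this kernel, Theorem 1 holds for any reference state under Assumptions 1 and 2 alone.

*Proof:* Let $\lambda=\min_n\lambda_n$ and

$$a(Q)=(\lambda\tau/5)^{\sum_n(N_Q-Q_n)}.$$

If some queue is not full, then with probability at least $\lambda\tau$ the weight is multiplied by $5/(\lambda\tau)$. So the inequality in (4) holds at every state except the full one. Appendices B and C use (4) only through the fact that there is at most one exceptional state. ∎

## V. DISCUSSIONS

We shall now examine two points in the formulation of [1, Theorem 1]. The proof of Theorem 1 does not depend on this section.

### A. Unbiased Observations

Suppose $Z_k(i)$ is the sample from the *first* visit to $i$ in period $k$. Whether a slot is that visit is decided before its channel, packet sizes and arrivals are drawn, and in the model of [1] these are independent of the past. The sample therefore has conditional mean $T_i(\widehat V_k)$, which gives $\mathbb E_k[Y_k]=q(\widehat V_k)$.

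The algorithm printed in [1] instead averages over *all* visits in the period. The number of visits is correlated with the samples, so the average can be biased.

*Example 1:* Take states $Q\in\{0,1\}$, reference state $0$, a single action and cost $Q$. State $0$ moves to $1$ with probability $\frac12$, and state $1$ always moves to $0$. Start at $Q=0$ with $\widehat V_0=0$ and $\epsilon_k=1/(k+2)$. Condition (17) of [1] holds with $m=1$.

Period $k$ consists of $N_k$ slots in state $0$ followed by one slot in state $1$, where the $N_k$ are independent and $\Pr[N_k=n]=2^{-n}$ for $n\ge1$. With all-visit averages, $v_k=\widehat V_k(1)$ obeys

$$v_{k+1}=v_k+\epsilon_k\big(1-v_k-v_k/N_k\big).$$

Thus $v_k\in[0,1]$, and the noise is uniformly bounded. Since $\mathbb E[1/N_k]=\ln2$, this recursion satisfies Assumption 2 for the chain in which $\frac12$ is replaced by $\ln 2$. Theorem 1 gives $v_k\to1/(1+\ln2)$ almost surely. The Bellman equation of the actual chain has the solution $2/3$.

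So, at the level of generality at which [1] argues, unbiasedness has to be a hypothesis. Without it, put $b_k=\mathbb E_k[Y_k]-q(\widehat V_k)$. Inequality (9) below gains the term $\epsilon_k\|b_k\|$, and the same proof gives, for any sampling rule with bounded noise,

$$\limsup_k\|\widehat V_k-V^*\|\le c^{-1}\limsup_k\|b_k\|\qquad\text{almost surely.}$$

### B. Policy-Dependent Constants

The wording of [1, Theorem 1] can also be read as letting $m$ and $\delta_m$ depend on the policies. The product $a_ia_j$ handles this reading as well.

*Theorem 2 (Nonuniform Accessibility):* Let Assumptions 1 and 2 hold, and suppose only that $I$ is accessible from every state under each stationary policy. Then the conclusions of Theorem 1 hold whenever the Bellman equation has a solution. In the queueing model of [1], with the empty reference state used there, this accessibility implies that a solution exists.

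*Proof:* See Appendix D. ∎

## VI. SUMMARY

Accessibility of one state yields a weight vector $a$, and the pair weights $2-a_ia_j$ make each damped Bellman update a contraction. This gives existence, uniqueness and almost sure convergence for the online value iteration of [1] with unbiased observations, under the original stepsize conditions.

## APPENDIX A: PROOF OF LEMMA 1

The map $x\mapsto\frac45e_I+\frac15\inf_\Omega P_\Omega x$ sends $[0,1]^I$ into itself and is a $\frac15$-contraction in the maximum norm. Its fixed point $a$ satisfies (4) and $a_I\ge\frac45$.

It remains to show that $a>0$. Let $s>0$ and $b=a+se$. Then $\inf_\Omega P_\Omega b\le5a+se<5b$. Since actions are chosen state by state, some policy has $P_\Omega b\le5b$. By Assumption 3,

$$\tfrac45\delta\le\big[(\mathrm{Id}+P_\Omega)^mb\big]_i\le6^m(a_i+s)\qquad\text{for all }i.$$

Letting $s\to0$ gives $a_i>0$. ∎

## APPENDIX B: PROOF OF LEMMA 2

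Put $x=V-W$ and $y=S_\epsilon(V)-S_\epsilon(W)$. Up to a multiple of $e$, the vector $y$ equals $(1-\epsilon)x+\epsilon(T(V)-T(W))$. With $P,P'$ as in (2), define the stochastic matrices $A=(1-\epsilon)\mathrm{Id}+\epsilon P$ and $B=(1-\epsilon)\mathrm{Id}+\epsilon P'$. For $i\ne j$, (2) and (5) give

$$y_i-y_j\le(Ax)_i-(Bx)_j=\sum_{l,n}A_{il}B_{jn}(x_l-x_n)\le\|x\|\big(2-(Aa)_i(Ba)_j\big). \tag{7}$$

We always have $(Aa)_i\ge(1-\epsilon)a_i$, and (4) gives $(Aa)_i\ge(1+4\epsilon)a_i$ when $i\ne I$. The same holds for $B$. At least one of $i,j$ differs from $I$, so

$$(Aa)_i(Ba)_j\ge(1+4\epsilon)(1-\epsilon)a_ia_j\ge(1+\epsilon)a_ia_j, \tag{8}$$

where the last step uses $\epsilon\le\frac12$. Since $a_ia_j\ge2c\ge c(2-a_ia_j)$, we conclude that $y_i-y_j\le(1-c\epsilon)(2-a_ia_j)\|x\|$. ∎

## APPENDIX C: PROOF OF THEOREM 1

*Existence and uniqueness.* The hyperplane $\mathcal H=\{V:V_I=\widehat V_0(I)\}$ is a complete metric space under $\|V-W\|$. It contains all the iterates, because $Y_k(I)=0$. The map $S_{1/2}$ sends $\mathcal H$ into itself and is a contraction by Lemma 2. Its fixed point $V^*$ is the unique zero of $q$ in $\mathcal H$, which is (6). Since $q(V)=2(S_{1/2}(V)-V)$, we also have $\|q(V)-q(W)\|\le4\|V-W\|$.

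*Convergence.* The partial sums of $\sum_l\epsilon_l\delta M_l$ form an $L^2$-bounded martingale, so the series converges almost surely. Fix a sample path on which it does. Put

$$r_k=\sum_{l\ge k}\epsilon_l\delta M_l,\qquad W_k=\widehat V_k+r_k,\qquad d_k=\|W_k-V^*\|.$$

Then $r_k\to0$, and Assumption 2 gives

$$W_{k+1}=W_k+\epsilon_kq(\widehat V_k)=S_{\epsilon_k}(W_k)+\epsilon_k\big(q(\widehat V_k)-q(W_k)\big).$$

For large $k$ we have $\epsilon_k\le\frac12$. As $S_{\epsilon_k}(V^*)=V^*$, Lemma 2 yields

$$d_{k+1}\le(1-c\epsilon_k)d_k+4\epsilon_k\|r_k\|. \tag{9}$$

Let $\eta>0$. Eventually $4\|r_k\|\le c\eta$, and then $d_{k+1}-\eta\le(1-c\epsilon_k)(d_k-\eta)$. Since $\sum_k\epsilon_k=\infty$, it follows that $\limsup_k d_k\le\eta$. Hence $\|\widehat V_k-V^*\|\le d_k+\|r_k\|\to0$. Both vectors lie in $\mathcal H$, so $\widehat V_k\to V^*$.

*Optimality.* By (6), every policy satisfies $g_\Omega\ge\theta e+V^*-P_\Omega V^*$, with equality if it is greedy for $V^*$. Multiplying by $P_\Omega^t$ and averaging gives

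$$\frac1n\sum_{t=0}^{n-1}P_\Omega^tg_\Omega\ge\theta e+\frac{V^*-P_\Omega^nV^*}{n},$$

again with equality for greedy policies. The left side is the expected average cost over $n$ slots, and the right side tends to $\theta e$. ∎

## APPENDIX D: PROOF OF THEOREM 2

*Weights.* Let $V^*\in\mathcal H$ be a zero of $q$, and put $F(x)=T(V^*+x)-T(V^*)$. This map is monotone, concave and nonexpansive in the maximum norm. It satisfies $F(0)=0$ and $F(x+se)=F(x)+se$.

As in Appendix A, there is $a\in[0,1]^I$ with $a=\frac45e_I+\frac15F(a)$. By (2), some policy matrix $P$ satisfies $Pa\le F(a)\le5a$. Thus $5^na_i\ge\frac45[P^n]_{iI}$ for all $n$, and accessibility gives $a>0$. Define $c$ as in (5).

For $0\le\epsilon\le\frac12$, let $G_\epsilon(x)=(1-\epsilon)x+\epsilon F(x)$ and $b=G_\epsilon(a)\in[0,1]^I$. As in (8), $b_ib_j\ge(1+\epsilon)a_ia_j$ for $i\ne j$. Concavity and $G_\epsilon(0)=0$ give

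$$G_\epsilon(sa)\ge sb,\qquad G_\epsilon(-sa)\le-G_\epsilon(sa)\le-sb\qquad(0\le s\le1).$$

*Drift.* Fix $\eta\in(0,1]$ and define

$$\Phi(x)=\max\Big\{\eta,\ \max_{i\ne j}\,(x_i-x_j+\eta a_ia_j)\Big\}.$$

Let $y=G_\epsilon(x)$. For each $j$ we have $x\le(x_j+\Phi(x))e-\eta a_ja$. Applying $G_\epsilon$ gives $y_i\le x_j+\Phi(x)-\eta a_jb_i$ for all $i,j$. Equivalently, $x\ge(y_i-\Phi(x))e+\eta b_ia$ for each $i$. Applying $G_\epsilon$ to this inequality gives $y_j\ge y_i-\Phi(x)+\eta b_ib_j$. Therefore

$$y_i-y_j+\eta a_ia_j\le\Phi(x)-2c\eta\epsilon\qquad(i\ne j). \tag{10}$$

*Convergence.* Take $W_k$ as in Appendix C and set $X_k=W_k-V^*$. By (2), $q$ is Lipschitz. Hence, up to a multiple of $e$, we have $X_{k+1}=G_{\epsilon_k}(X_k)+\epsilon_k\,o(1)$. By (10), for large $k$,

$$\Phi(X_{k+1})\le\max\{\eta,\ \Phi(X_k)-c\eta\epsilon_k\}.$$

Since $\sum_k\epsilon_k=\infty$, eventually $\Phi(X_k)=\eta$, so the entries of $X_k$ differ by at most $\eta$. As $\eta$ is arbitrary and $r_k\to0$, we obtain $\widehat V_k\to V^*$. This holds for every zero of $q$ in $\mathcal H$, so that zero is unique. Optimality follows as in Appendix C.

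*Existence in the queueing model.* We use the standard vanishing discount argument (cf. [11]). In [1] the available actions do not depend on the queue state. The cost is nonnegative and nondecreasing in the queue lengths. For a fixed action and fixed random inputs, the next queue state is nondecreasing in the present one [1, eq. (2)].

For $\alpha>0$, the maximum-norm contraction $T/(1+\alpha)$ therefore preserves the nonnegative nondecreasing functions of the queue state. Its fixed point $V$ is one of them, so $V$ is smallest at the empty state $I$.

Fix one policy, with matrix $P$ and costs at most $C$. Then $V\le T(V)\le Ce+PV$, and hence $V\le nCe+P^nV$ for all $n$. At a state $i$ where $V$ is largest, this gives $[P^n]_{iI}(V_i-V_I)\le nC$. By accessibility, $V-V_Ie$ is bounded uniformly in $\alpha$. Since $q(V-V_Ie)=\alpha(V-V_Ie)$, any limit point of $V-V_Ie$ as $\alpha\to0$ is a zero of $q$. ∎

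## REFERENCES

[1] V. K. N. Lau and Y. Cui, "Delay-optimal power and subcarrier allocation for OFDMA systems via stochastic approximation," *IEEE Trans. Wireless Commun.*, vol. 9, no. 1, 2010. arXiv:0912.1198.

[2] J. Abounadi, D. Bertsekas, and V. S. Borkar, "Learning algorithms for Markov decision processes with average cost," *SIAM J. Control Optim.*, vol. 40, 2001.

[3] V. S. Borkar and S. P. Meyn, "The O.D.E. method for convergence of stochastic approximation and reinforcement learning," *SIAM J. Control Optim.*, vol. 38, 2000.

[4] M. Bravo and R. Cominetti, "Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds," *SIAM J. Control Optim.*, vol. 62, 2024. arXiv:2208.04193.

[5] A. Kar, S. Chandak, R. Singh, and S. Bhatnagar, "$O(1/n)$ convergence rate for RVI $Q$-learning," arXiv:2611.07676, 2026.

[6] M. Zurek and Y. Chen, "Optimal model-free learning in average-reward MDPs via Bellman sharpness," arXiv:2612.02786, 2026.

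[7] Z. Chen, Z. Chen, N. Si, and S. Wang, "Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle," arXiv:2601.21301, 2026.

[8] A. Federgruen, P. J. Schweitzer, and H. C. Tijms, "Contraction mappings underlying undiscounted Markov decision problems," *J. Math. Anal. Appl.*, vol. 65, 1978.

[9] M. Akian, S. Gaubert, Z. Qu, and O. Saadi, "Solving ergodic Markov decision processes and perfect information zero-sum stochastic games by variance reduced deflated value iteration," arXiv:1909.06185, 2019.

[10] M. Bordewich, M. Dyer, and M. Karpinski, "Metric construction, stopping times and path coupling," arXiv:math/0511202, 2005.

[11] L. I. Sennott, "Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs," *Oper. Res.*, vol. 37, 1989.
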